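# Sharp Thresholds and the Exact Probability of Catastrophic Forgetting in Two-layer Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on one task after another may lose the earlier task, a failure known as catastrophic forgetting (CF). For a two-layer convolutional neural network (CNN) on multi-view data, Li et al. (2025) give a sufficient condition for CF: the general feature is negligible, and the random feature is comparable to the task-specific feature. We determine when CF occurs in this model. Measured relative to the task-specific feature, the general feature has critical strength exactly $2^{-1/3}$. With a large sample and moderate noise, the critical strength of the random feature vanishes as the tenth root of the initialization scale, and we find its leading constant. With a smaller sample, an intermediate phase appears in which CF has probability one half. These results follow from an asymptotic formula for the accuracy on the old task that holds for unbounded training time.

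## 1. Introduction

In continual learning (CL), tasks arrive sequentially and the data of past tasks become unavailable. Training on a new task can then destroy what the model has already learned (McCloskey & Cohen, 1989). This catastrophic forgetting (CF) has been quantified in linear models (Evron et al., 2022; Lin et al., 2023). For networks that learn their own features, the available results are much coarser.

Li et al. (2025) study CF in a two-layer CNN trained by gradient descent (GD) on two tasks. Each input contains a task-specific feature of strength $\alpha_u$, a general feature of strength $\alpha_v$, and the other task's feature with a random sign and strength $\alpha_\zeta$. Their main result, Theorem 5.4, states that the accuracy on the first task falls to one half if $\alpha_v=o(\alpha_u)$ and $\alpha_\zeta=\Omega(\alpha_u)$. They also argue informally that CF disappears when either requirement fails.

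We show that neither requirement is necessary, and we locate the true boundary. Let $\beta$ be the scale of the largest initial response of a channel to the task-specific feature, $n$ the sample size, and $m$ the margin reached on the second task. Our contributions are as follows.

- We compute the accuracy on the first task at all times after the second task is learned. The result covers every $0\le\alpha_v\le\alpha_u$ and $0<\alpha_\zeta\le\alpha_u$, with finite samples, background noise and discrete steps.

- We prove matching conditions for forgetting and retention. If $n\gg\beta^{-6/5}$ and the noise is moderate, then, away from the boundary, CF occurs if and only if
$$\frac{\alpha_v}{\alpha_u}<2^{-1/3}\qquad\text{and}\qquad\frac{\alpha_\zeta}{\alpha_u}>\Big(\frac\beta2\Big)^{1/10}m^{-2/15}.$$

- We give an explicit formula for the probability of CF. It resolves the critical window at $2^{-1/3}$ and reveals a whole phase with probability $1/2$ when $n\ll\beta^{-6/5}$.

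## 2. Related Works

**Theory of Catastrophic Forgetting.** Evron et al. (2022) and Lin et al. (2023) analyze linear regression, and Doan et al. (2021) work in the kernel regime. Taheri et al. (2025) bound forgetting for quadratic networks on XOR clusters. Schliserman et al. (2026) study sequential training of homogeneous networks. Masip et al. (2026) describe forgetting through changes in the encoding of individual features. Two further works concern two-layer CNNs on signal-noise data. Wan et al. (2025) relate forgetting to the angle between task signals. Ding et al. (2026) analyze full replay in a cubic network, and show that signal accumulated over later tasks can recover an earlier one.

The closest work is Li et al. (2025). The model below is theirs, as is the observation that examples with a misleading random feature drive the old feature down. To our knowledge, their sufficient condition is the strongest previous result on CF in this model, and no converse has been proved.

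**Feature Learning from Small Initialization.** Allen-Zhu & Li (2023) introduce multi-view data, and Shen et al. (2022) use it to compare the learning times of features. The recursion $y\leftarrow y+\delta y^2$ and its winner-takes-all behavior are standard in this literature. Ren et al. (2025) derive sharp learning times from gaps between initial overlaps, an idea we also use. Our auxiliary trajectory in Lemma E.2 follows the spirit of the decoupling arguments of Chen et al. (2019). The additional difficulty here is to follow a *decaying* feature with vanishing relative error, while the force acting on it may be far smaller than the background noise.

## 3. Preliminaries

We use the data, network and algorithm of Li et al. (2025).

**Data.** Fix orthonormal vectors $\mathbf e_1,\mathbf e_2,\mathbf e_{\rm rob}\in\mathbb R^d$, and let $\mathbf Q$ project onto their orthogonal complement.

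**Definition 3.1.** An example $(\mathbf x,y)\sim\mathcal D^{(\tau)}$ of task $\tau\in\{1,2\}$ is generated from independent uniform signs $y,\epsilon$ and independent noise vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_P\sim\mathcal N(0,\sigma_\xi^2\mathbf Q/d)$. The patches of $\mathbf x$ are, in any order,
$$y\alpha_u\mathbf e_\tau,\qquad y\alpha_v\mathbf e_{\rm rob},\qquad\epsilon\alpha_\zeta\mathbf e_{3-\tau},\qquad\boldsymbol\xi_1,\dots,\boldsymbol\xi_P.$$
The first three are the task-specific, general and random features. Each task has its own $n$ independent training examples.

**Model.** The CNN has $C$ channels and predicts the sign of
$$F(\mathbf x)=\sum_{c=1}^C\sum_{p=1}^{P+3}\langle\mathbf w_c,\mathbf x_p\rangle^3.$$
The weights start independently from $\mathcal N(0,\sigma_0^2\mathbf I_d)$. With learning rate $\eta$, put
$$L=\log d,\quad\kappa=\frac{\alpha_v^3}{\alpha_u^3},\quad\rho=\frac{\alpha_\zeta^3}{\alpha_u^3},\quad\mu=3\eta\alpha_u^2,\quad\beta=\sigma_0\alpha_u\sqrt{2\log C},\quad\nu=\sqrt{15CP}\,(\sigma_0\sigma_\xi)^3.$$

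The *feature coordinates* $a_c,b_c,r_c$ are the inner products of $\alpha_u\mathbf w_c$ with $\mathbf e_1,\mathbf e_2,\mathbf e_{\rm rob}$. Writing $s=y\epsilon$, the margin of an example of task $\tau$ is
$$yF(\mathbf x)=M^{(\tau)}+sH^{(\tau)}+N,\qquad N=\sum_{c,p}\langle\mathbf w_c,y\boldsymbol\xi_p\rangle^3,\tag{1}$$
where
$$M^{(1)}=\sum_c(a_c^3+\kappa r_c^3),\quad H^{(1)}=\rho\sum_cb_c^3,\qquad M^{(2)}=\sum_c(b_c^3+\kappa r_c^3),\quad H^{(2)}=\rho\sum_ca_c^3.$$
Thus $M^{(\tau)}$ is the mean margin on task $\tau$. The sign $s$ is independent of the vectors $y\boldsymbol\xi_p$.

In each of the three families, the coordinate with the largest initial value is called *leading*. The leading coordinates at time $t$ are $a(t),b(t),r(t)$. Two independent random variables will decide the outcome:
$$\Delta=\frac\kappa{a(0)}+\frac\kappa{b(0)}-\frac1{r(0)},\qquad\gamma=\frac1{\sqrt n}\sum_{i\in\text{task 2}}s_i.$$

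**Training Process.** We run full-batch GD on the average logistic loss. Steps $t<T_1$ use the first sample, and steps $t\ge T_1$ use the second. Fix a constant $K\ge1$. We allow any switching time $T_1$ determined by the initialization and the first sample for which
$$m_1:=M^{(1)}_{T_1}\in[1/(KC),K].$$
Let $T_2$ be the first time $t\ge T_1$ with $M_t^{(2)}\ge1/(KC)$. Li et al. (2025) stop at margins of order $1/C$, so their choice is included. We write $\mathrm{Acc}^{(\tau)}_t$ for the test accuracy on task $\tau$ of the network at time $t$.

**Definition 3.2.** Fix $\varepsilon_0\in(0,1/4)$, and suppose $\mathrm{Acc}^{(1)}_{T_1}>1-\varepsilon_0$. At a later time $t$, *CF occurs* if $\mathrm{Acc}^{(1)}_t<1/2+\varepsilon_0$, and the first task is *retained* if $\mathrm{Acc}^{(1)}_t>1-\varepsilon_0$.

Limits are taken as $d\to\infty$, and "with high probability" means with probability tending to one. Implicit constants may depend on $K$, but never on time. An $o(1)$ term tends to zero in probability, uniformly over the times and indices considered. We write $f\ll g$ for $f=o(g)$, and $\Phi$ for the standard normal distribution function.

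**Condition 3.3.** The parameters $P,\sigma_0,\sigma_\xi,\eta$ are positive, and:

1. $0\le\alpha_v\le\alpha_u$ and $0<\alpha_\zeta\le\alpha_u$.
2. $nP\le\sqrt d$ and $C=\Theta(L)$.
3. $\sigma_0\alpha_u\le L^{-3}$ and $P(\sigma_0\sigma_\xi)^3\le L^{-4}$.
4. $\eta\alpha_u^2\le1/(12K)$.
5. $n\ge L^3$ and $n\alpha_u^3/\sigma_\xi^3\ge L$.

*Remark 3.4.* Items 1, 2, 3 and 5 follow from Condition 3.6 of Li et al. (2025) when its $o(1)$ and $\omega(1)$ requirements hold with polylogarithmic room. Item 4 is stricter than their bound $\eta=O(1/(\sigma_0\alpha_u^3))$. Proposition 5.7 shows that it cannot be relaxed beyond a constant factor in our theorem. Their failure probabilities are stated with polynomial rates, whereas we state limits.

## 4. Theoretical Insights into the Learning Process

This section explains the thresholds informally. The proofs do not depend on it.

### 4.1. The General Feature Makes Progress in Both Stages

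Every feature coordinate follows a recursion $y\leftarrow y+\delta y^2$. Hence $1/y$ falls by about $\delta$ per step, and the feature is learned when the sum of the $\delta$'s reaches $1/y(0)$.

The first task-specific feature needs a total of $1/a(0)$, and the second needs a further $1/b(0)$. The general feature receives a fraction $\kappa$ of *both* amounts. It is therefore learned before the second task-specific feature exactly when $\Delta>0$. All three leading coordinates start near $\beta$, so the transition is at $\kappa=1/2$.

### 4.2. The Old Feature Decays by a Power Law

Let $\theta$ denote the accumulated gradient weight, and put $z=1/a$. While the second task is still unlearned, linearizing the logistic weights gives
$$\frac{dz}{d\theta}\approx\frac{\rho^2}{2z^3}-\frac{\rho\gamma}{\sqrt n}.$$
This period has length about $1/\beta$, so even a small $\rho$ has a large effect. If the last term is negligible, the old margin falls to $a^3\approx(\beta/(2\rho^2))^{3/4}$.

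Once the second task has margin $m$, its feature adds $\pm\rho m$ to the margins of the first task. The two quantities balance at
$$\rho_*=(\beta/2)^{3/10}m^{-2/5}.$$

### 4.3. A Small Sample Makes Forgetting Random

At $\rho=\rho_*$, the two terms of the differential equation are comparable when $n\asymp\beta^{-6/5}$. For smaller $n$, the accidental correlation $\gamma$ between the old feature and the new labels dominates. A positive correlation protects the old feature, and a negative one erases it. Each sign has probability close to one half.

## 5. Main Results

Condition 3.3 is assumed unless stated otherwise. Lemma 5.1 and Theorem 5.2 are proved in Appendix D, and the remaining results in Appendix E.

We first describe the effect of background noise.

**Lemma 5.1.** *Uniformly over all $t\ge0$, the noise terms of the training examples are $o(1/L)$, and for $\tau\in\{1,2\}$,*
$$\mathrm{Acc}_t^{(\tau)}=\frac12\Phi\Big(\frac{M_t^{(\tau)}+H_t^{(\tau)}}\nu\Big)+\frac12\Phi\Big(\frac{M_t^{(\tau)}-H_t^{(\tau)}}\nu\Big)+o(1).\tag{2}$$

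The first task is learned for all admissible feature strengths.

**Theorem 5.2.** *With high probability, $T_1=O(1/(\mu\beta))$. At time $T_1$, every training example of the first task has margin $(1+o(1))m_1$, and $\mathrm{Acc}^{(1)}_{T_1}=1-o(1)$.*

For $z_0\ge0$, $p>0$ and $q\in\mathbb R$, let $Z(z_0,p,q)$ be the value at time $1$ of the positive solution of
$$z'=pz^{-3}-q,\qquad z(0)=z_0.\tag{3}$$
For $z_0=0$, the solution is defined by separation of variables. Set
$$\mathcal A(\gamma)=Z\Big(m_1^{-1/3},\frac{\rho^2}{2\beta},\frac{\rho\gamma}{\beta\sqrt n}\Big)^{-3},\qquad\Pi(x)=\int_0^\infty\frac{2v\,dv}{(1+e^xv+v^2)^2}.$$
The function $\Pi$ decreases from $1$ to $0$. Together with (2), the next theorem determines the accuracy in the second stage.

**Theorem 5.3.** *We have*
$$\mathbb P[\Delta<0]=\Pi\big(2(2\kappa-1)\log C\big)+o(1).\tag{4}$$
*With high probability, $T_2-T_1=O(1/(\mu\beta))$, and $M_t^{(2)}$ increases to infinity in the second stage with $M_t^{(2)}=O(\log(2+\mu t))$. Moreover, the following hold uniformly over all $t\ge T_2$.*

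1. *If $\Delta>0$, then $\mathrm{Acc}_t^{(1)}=1-o(1)$. Also $\mathrm{Acc}_t^{(2)}=1-o(1)$ once $M_t^{(2)}\ge3K$.*

2. *If $\Delta<0$, then every training example of the second task has margin $(1+o(1))M_t^{(2)}$, and $\mathrm{Acc}_t^{(2)}=1-o(1)$. The accuracy on the first task is given by (2) with*
$$M_t^{(1)}=(1+o(1))\,\mathcal A(\gamma+o(1))+o(\beta^2),\qquad H_t^{(1)}=(1+o(1))\,\rho M_t^{(2)}.\tag{5}$$

This gives the sharp threshold for the general feature.

**Corollary 5.4.** *If $\liminf\alpha_v/\alpha_u>2^{-1/3}$, then with high probability the first task is retained at every $t\ge T_2$.*

*If $\limsup\alpha_v/\alpha_u<2^{-1/3}$, then for any sequence $\Lambda\to\infty$ we have $\mathrm{Acc}_t^{(1)}=1/2+o(1)$ at all $t\ge T_2$ with*
$$M_t^{(2)}\ge\Lambda\big(\beta^{3/4}\rho^{-5/2}+n^{-1/2}\rho^{-2}\big).\tag{6}$$
*In particular, CF then occurs eventually for every $\alpha_\zeta>0$.*

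When $\alpha_\zeta=\Omega(\alpha_u)$, the bracket in (6) is $o(1/C)$, so CF occurs at every $t\ge T_2$. The regime of Li et al. (2025) is the special case in which also $\alpha_v=o(\alpha_u)$.

We next stop the second stage at a fixed margin. Define
$$J(\chi)=4\int_0^1\frac{v^3\,dv}{1-\chi v^3},\qquad\chi<1.$$
This is an increasing bijection onto $(0,\infty)$. Its inverse satisfies $J^{-1}(1)=0$, $J^{-1}(y)\sim-4/y$ as $y\to0$, and $J^{-1}(y)\to1$ as $y\to\infty$.

**Theorem 5.5.** *Fix $m>0$, and stop at the first time $T\ge T_1$ with $M_T^{(2)}\ge m$. Let $\rho_*=(\beta/2)^{3/10}m^{-2/5}$. Suppose that $m_1\ge1/K$, that $\eta\alpha_u^2\to0$, and that*
$$\nu\ll\rho_\dagger:=\min\{\beta^{3/10},(n\beta^2)^{3/8}\}.$$
*Suppose also that $n\beta^{6/5}$ is bounded or that $\rho/\rho_*$ stays away from $1$. Then*
$$\mathbb P[\text{CF at }T]=\Pi\big(2(2\kappa-1)\log C\big)\cdot\Phi\Big(\frac{m\rho^2\sqrt n}2\,J^{-1}\big((\rho/\rho_*)^{10/3}\big)\Big)+o(1).\tag{7}$$
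*With the remaining probability, up to $o(1)$, the first task is retained at $T$.*

**Corollary 5.6.** *In Theorem 5.5, suppose $\limsup\alpha_v/\alpha_u<2^{-1/3}$, and fix $\varepsilon>0$. The probability of CF has the following limits.*

| Sample size | Strength $\rho=(\alpha_\zeta/\alpha_u)^3$ | Limit |
|---|---|---|
| $n\gg\beta^{-6/5}$ | $\rho\le(1-\varepsilon)\rho_*$ | $0$ |
| $n\gg\beta^{-6/5}$ | $\rho\ge(1+\varepsilon)\rho_*$ | $1$ |
| $n\ll\beta^{-6/5}$ | $\rho\ll(n\beta^2)^{3/8}$ | $0$ |
| $n\ll\beta^{-6/5}$ | $(n\beta^2)^{3/8}\ll\rho\ll n^{-1/4}$ | $1/2$ |
| $n\ll\beta^{-6/5}$ | $\rho\gg n^{-1/4}$ | $1$ |

Finally, a large learning rate prevents the second task from being learned at all.

**Proposition 5.7.** *Replace item 4 of Condition 3.3 by $\eta\alpha_u^2=100$. Let $\kappa=0$ and $\rho=1/2$, and switch tasks when $M^{(1)}$ first reaches $1$. With high probability, the training error on the second task is $1/2+o(1)$ at every $t\ge T_1$.*

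*Remark 5.8.* Both sample-size regimes are nonempty. Take $\alpha_u=P=1$, $\sigma_\xi=L$ and $\sigma_0=d^{-1/4}$, with $n\asymp d^{0.4}$ or $n\asymp d^{0.1}$. In the former case, CF occurs for $\alpha_v=0.75$ and $\alpha_\zeta=\beta^{1/20}$, although both conditions of Li et al. (2025) fail. Exactly at $\alpha_v/\alpha_u=2^{-1/3}$, the first factor in (7) equals $\Pi(0)=\frac43-\frac{4\pi}{9\sqrt3}\approx0.527$. The assumption $\eta\alpha_u^2\to0$ in Theorem 5.5 only prevents the last step from overshooting $m$.

## 6. Conclusion

We have characterized CF for a two-layer cubic CNN on two multi-view tasks. Forgetting is decided by the three largest initial feature responses and by one empirical correlation in the second sample. A general feature above $2^{-1/3}\alpha_u$ protects the first task permanently. Below that level, even a vanishing random feature causes forgetting. Longer task sequences and other activations are not covered by our proofs.

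## A. Useful Lemmas

**Lemma A.1.** *Let $y_0\ne0$ and $y_{k+1}=y_k+\delta_ky_k^2$, with $1+\delta_ky_k>0$ for $k<t$.*

*(a) The sign of $y_k$ is constant, and*
$$\frac1{y_{k+1}}=\frac1{y_k}-\frac{\delta_k}{1+\delta_ky_k},\qquad\frac1{|y_{k+1}|}\ge\frac1{|y_k|}-\delta_k\operatorname{sign}(y_0).$$

*(b) If $0<y_0\le1$ and $0\le\delta_k,\ \delta_ky_k\le B$ with $\delta_k\le B$ for $k<t$, then*
$$\sum_{l=k}^{t-1}\delta_l\le\frac{1+B}{y_k},\qquad0\le\sum_{l<t}\delta_l-\Big(\frac1{y_0}-\frac1{y_t}\Big)\le B\log\frac{1+B}{y_0}+1+B.$$

*Proof.* Part (a) follows from $y_{k+1}=y_k(1+\delta_ky_k)$ and $1/(1+x)\ge1-x$. In (b), the first bound follows by summing $\delta_l\le(1+B)(1/y_l-1/y_{l+1})$.

The difference in the second bound equals $\sum_l\delta_l^2y_l/(1+\delta_ly_l)$. A term with $y_l\le1$ is at most $B\log(y_{l+1}/y_l)$, and these terms telescope. The remaining terms total at most $1+B$ by the first bound. ∎

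**Lemma A.2.** *The function $Z$ has the following properties.*

*(a) Let $z$ be absolutely continuous on $[0,1]$ and positive on $(0,1]$. If $z'\le pz^{-3}-q+e$ almost everywhere, then*
$$z(1)\le Z(z_0,p,q)+(z(0)-z_0)_++\int_0^1|e|.$$
*The symmetric lower bound holds for the reversed inequality. In particular, $Z$ is nondecreasing in $z_0$ and $p$, nonincreasing in $q$, and $1$-Lipschitz in $z_0$ and $q$.*

*(b) For $\lambda>0$, $Z(\lambda z_0,\lambda^4p,\lambda q)=\lambda Z(z_0,p,q)$.*

*(c) With the convention $p/0=\infty$,*
$$\min\big\{(z_0^4+2p)^{1/4},(p/(2q_+))^{1/3}\big\}\le Z(z_0,p,q)\le z_0+(4p)^{1/4}+|q|.$$

*Proof.* The right side of (3) decreases in $z$. So wherever $z$ exceeds the solution of (3), their difference has derivative at most $|e|$. This proves (a), and (b) follows by substitution.

For the upper bound in (c), use $Z(0,p,0)=(4p)^{1/4}$ and the Lipschitz bounds. For the lower bound, a solution satisfies $(z^4)'\ge2p$ whenever $z\le(p/(2q_+))^{1/3}$. ∎

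The next fact is classical (Leadbetter et al., 1983).

**Lemma A.3.** *Let $X_{(1)}\ge X_{(2)}$ be the two largest of $C$ independent standard Gaussians, and let $u_C=\Phi^{-1}(1-1/C)\sim\sqrt{2\log C}$. For independent standard exponentials $E,E'$,*
$$u_C^3\Big(\frac1{X_{(1)}}-\frac1{u_C},\ \frac1{X_{(2)}}-\frac1{u_C}\Big)\Rightarrow\big(\log E,\ \log(E+E')\big).$$

*Proof.* The variables $C(1-\Phi(X_{(j)}))$ are rescaled uniform order statistics and converge jointly to $(E,E+E')$. By Mills' ratio, $C(1-\Phi(u_C+x/u_C))\to e^{-x}$ locally uniformly. Invert this relation and expand the reciprocal around $u_C$. ∎

## B. Update Rule for Each Component

Index the $2nP$ noise patches of both samples by $j$, and let $i(j)$ be the example containing patch $j$. Define
$$\tilde{\boldsymbol\xi}_j=y_{i(j)}\boldsymbol\xi_j,\qquad x_{cj}=\langle\mathbf w_c,\tilde{\boldsymbol\xi}_j\rangle,\qquad G_{jj'}=\frac{\langle\tilde{\boldsymbol\xi}_j,\tilde{\boldsymbol\xi}_{j'}\rangle}{n\alpha_u^2}.$$
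From now on, $M$ and $H$ without superscripts refer to the task being trained. With $\psi(x)=1/(1+e^x)$ and sums over the current sample, put
$$\ell_i=\psi(M+s_iH+N_i),\qquad g=\frac\mu n\sum_i\ell_i,\qquad h=\frac\mu n\sum_is_i\ell_i,\qquad\theta_t=\sum_{k<t}g_k.$$
Thus $|h|\le g\le\mu$.

**Lemma B.1.** *Each feature coordinate follows $y\leftarrow y+\delta y^2$, with the following values of $\delta$.*

| | $a_c$ | $b_c$ | $r_c$ |
|---|---|---|---|
| First stage | $g$ | $\rho h$ | $\kappa g$ |
| Second stage | $\rho h$ | $g$ | $\kappa g$ |

*With $j'$ ranging over the current sample, the noise coordinates follow*
$$x_{cj}\leftarrow x_{cj}+\mu\sum_{j'}G_{jj'}\,\ell_{i(j')}\,x_{cj'}^2.\tag{8}$$

*Proof.* A step adds $\frac{3\eta}n\sum_{i,p}\ell_iy_i\langle\mathbf w_c,\mathbf x_{i,p}\rangle^2\mathbf x_{i,p}$ to $\mathbf w_c$. Take inner products, using that the three features are orthogonal to each other and to the noise. ∎

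## C. Theoretical Results at Initialization

Set
$$x_*=4\sigma_0\sigma_\xi\sqrt L,\qquad\Gamma=\frac{10\sqrt L\,\sigma_\xi^2}{n\alpha_u^2},\qquad\bar\nu=CP(2x_*)^3.$$
Condition 3.3 gives
$$\Gamma x_*\le40\sigma_0\alpha_u=o(\beta),\qquad\nu\le\bar\nu=O(L^{-3/2}),\qquad C(\beta\sqrt L)^3=o(\beta^2).\tag{9}$$

**Lemma C.1.** *Equation (4) holds. Moreover, the following event $\mathcal E$ has probability $1-o(1)$.*

1. *The leading coordinates start at $(1+o(1))\beta$, and all feature coordinates start at most this large in absolute value.*
2. *The reciprocal of each positive non-leading initial coordinate exceeds that of its leader by at least $1/(\beta\sqrt L)$. Also $|\Delta|\ge1/(\beta\sqrt L)$.*
3. *For all $c,j$, we have $|x_{cj}(0)|\le x_*$ and $\sum_{j'}|G_{jj'}|\le\Gamma$.*
4. *The Gram matrix of the vectors $\mathbf Q\mathbf w_c(0)/(\sigma_0\sqrt d)$ is entrywise within $O(\sqrt{L/d})$ of $\mathbf I_C$.*
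5. *In each sample, $|n^{-1}\sum_is_i|\le1/L$.*

*Proof.* Lemma A.3, applied also to the negated coordinates, gives item 1. It gives the gaps in item 2 because $u_C^2/\sqrt L\to0$. Furthermore,
$$\sigma_0\alpha_uu_C^3\Delta=(2\kappa-1)u_C^2+\kappa(Y_1+Y_2)-Y_3,$$
where the $Y_i$ are independent and converge in law to $\log E_i$ for standard exponentials $E_i$. Since $\log E_3$ has a bounded density, the bound on $|\Delta|$ follows.

To prove (4), pass to a subsequence on which $(2\kappa-1)u_C^2\to x\in[-\infty,\infty]$. The infinite cases are immediate. Otherwise $\kappa\to1/2$, and
$$\mathbb P[\Delta<0]\to\mathbb E\,e^{-e^x\sqrt{E_1E_2}}=\int_0^\infty\!\!\int_0^\infty4vw^3e^{-w^2(1+e^xv+v^2)}\,dw\,dv=\Pi(x),$$
using the substitution $E_1=w^2$, $E_2=v^2w^2$.

With high probability, $\|\boldsymbol\xi_j\|^2\le2\sigma_\xi^2$ for all $j$. Given such a $\boldsymbol\xi_j$, each of the bounds $|x_{cj}(0)|\le x_*$ and $|\langle\boldsymbol\xi_j,\boldsymbol\xi_{j'}\rangle|\le4\sigma_\xi^2\sqrt{L/d}$ for $j'\ne j$ fails with probability at most $2d^{-4}$. A union bound and $nP\le\sqrt d$ give item 3. The same argument, with chi-square concentration on the diagonal, gives item 4. Item 5 follows from Chebyshev's inequality. ∎

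We work on $\mathcal E$ and take $d$ large from now on.

## D. Uniform Bounds and Learning Dynamics in the First Stage

**Lemma D.1.** *At every time $t$, the following hold.*

- *(I1) $|x_{cj}|\le2x_*$ for all $c,j$. In fact $|x_{cj}|\le(1+o(1))x_*$.*
- *(I2) Feature coordinates keep their initial signs. Negative ones are at least $-2\beta$, and positive non-leading ones are at most $2\beta\sqrt L$.*
- *(I3) If $t\le T_1$, then $b(t)\le2\beta$. If $t\ge T_1$, then $\rho a(t)^3\le2K$.*

*At every step,*
$$g=\Theta(\mu e^{-M}),\qquad\mu\ell_i=\Theta(g),\qquad h=g\,\big(O(1/L)-\Theta(1)H\big).\tag{10}$$
*Finally, $\theta_t\le3/\beta$, and up to additive errors $O(1/(\beta L))$,*
$$\theta_t=\frac1{a(0)}-\frac1{a(t)}\ \ (t\le T_1),\qquad\theta_t-\theta_{T_1}=\frac1{b(0)}-\frac1{b(t)}\ \ (t\ge T_1),\qquad\kappa\theta_t=\frac1{r(0)}-\frac1{r(t)}.\tag{11}$$

*Proof.* The invariants hold initially. Assume them through time $t$. We prove (10) for steps $k\le t$, and then (11) and the invariants at time $t+1$.

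By (9) and (I2), the non-leading coordinates contribute $o(\beta^2)$ to every sum of cubes. In particular, the second part of (I3) at time $T_1$ follows from (I2) and $m_1\le K$.

*Step 1: the weights.* We have $M\ge-o(1)$, $-o(\beta^2)\le H\le2K+o(1)$ and $|N_i|\le\bar\nu$. Within a bounded distance of $M$, both $\psi$ and $-\psi'$ are $\Theta(e^{-M})$. This gives the first two claims of (10). By the mean value theorem,
$$\frac h\mu=\frac1n\sum_is_i\psi(M+N_i)+\frac Hn\sum_i\psi'(\chi_i),\qquad|\chi_i-M|\le|H|+\bar\nu.\tag{12}$$
The first term is $O(e^{-M}(1/L+\bar\nu))$, which gives the third claim.

Consequently $h\le O(g/L)$ at every step. Also $|h|=O(g/L)$ throughout the first stage, and in the second stage whenever $a\le L^{-1/3}$.

*Step 2: signs.* Every update has $1+\delta y\ge1/2$. This is clear for leading coordinates with $\delta\ge0$. For $a$ in the second stage, $|\rho ha|\le\mu(2K)^{1/3}\le1/2$. In all other cases $|\delta y|=o(1)$. So Lemma A.1(a) applies, and a step changes a reciprocal by at most $2|\delta|$.

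*Step 3: the identities (11).* Let $y=a$ in the first stage and $y=b$ in the second. Since $M\ge y^3+\kappa r^3-o(1)$, (10) shows that $gy$ and $\kappa gr$ are bounded. Lemma A.1(b), with $\log(1/\beta)=O(1/(\beta L))$, gives the first and third identities.

During the first stage, $1/b$ therefore moves by at most $2\sum|h_k|=O(1/(\beta L))$. This proves the first part of (I3). Lemma A.1(b), started at $T_1$, now gives the second identity. Hence $\theta_{t+1}\le3/\beta$.

*Step 4: noise.* By (8) and (10), the total displacement of $x_{cj}$ is $O(\theta_{t+1}\Gamma x_*^2)=o(x_*)$. This proves (I1).

*Step 5: the old feature.* In the second stage, $a$ decreases if $\rho a^3\ge K$, by (10). In any step it grows by a factor of at most $1+O(1/L)$. This proves the rest of (I3).

Put $z=1/a$. A step changes $z$ by at most $2\mu$, and by $O(g/L)$ when $z\ge L^{1/3}$. Thus
$$z_{t+1}\le\max\{z_{T_1},L^{1/3}+2\mu\}+O(1/(\beta L)).$$
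Lemma A.1(a) then gives $-\sum_{T_1\le k\le t}\rho h_k\le z_{t+1}-z_{T_1}\le O(1/(\beta L))$. The positive parts of the $h_k$ also total $O(1/(\beta L))$. Including the first stage, we obtain
$$\sum_{k\le t}\rho|h_k|=O(1/(\beta L)).\tag{13}$$

*Step 6: non-leading coordinates.* For a positive non-leading coordinate, (11) and (13) bound the sum of its $\delta$'s by the initial reciprocal of its leader plus $O(1/(\beta L))$. By Lemmas A.1(a) and C.1, its reciprocal is at least $1/(\beta\sqrt L)-O(1/(\beta L))$.

For a negative coordinate, Lemma A.1(a) shows that $1/|y|$ has decreased by at most the sum in (13). This proves (I2) and closes the induction. ∎

The first-stage part of this proof uses only $\mu=O(1)$. It uses neither the bounds on $m_1$ nor the signs $s_i$ of the second sample.

**Proof of Lemma 5.1.** The training noise terms are at most $\bar\nu=o(1/L)$.

For test examples, we first bound the motion of $\mathbf Q\mathbf w_c$. Since $\|G\|_{\rm op}\le\Gamma$, we have $\|\sum_jv_j\tilde{\boldsymbol\xi}_j\|^2\le n\alpha_u^2\Gamma\|v\|^2$. Also $n\alpha_u^2\Gamma\ge\sigma_\xi^2$. Hence one step moves $\mathbf Q\mathbf w_c$ by $O(g\,\Gamma x_*^2\sqrt{nP}/\sigma_\xi)$. The total motion is $o(\sigma_0\sqrt{LnP})=o(\sigma_0d^{1/4}\sqrt L)$. So the Gram matrix $\Sigma$ of the vectors $\mathbf Q\mathbf w_c/(\sigma_0\sqrt d)$ satisfies $\|\Sigma-\mathbf I\|_{\rm op}\le d^{-1/5}$ at all times.

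Given the weights, $N/\nu$ has the law of $(15CP)^{-1/2}\sum_{p,c}(\Sigma^{1/2}\mathbf g_p)_c^3$, where the $\mathbf g_p$ are independent standard Gaussian vectors. Replacing $\Sigma$ by $\mathbf I$ changes each cube by $O(d^{-1/5})$ in root mean square. These changes are centered and independent across $p$, so the normalized sum changes by $O(\sqrt C\,d^{-1/5})$.

The resulting sum has $CP\to\infty$ independent, identically distributed terms of variance $15$. By the central limit theorem, the distribution function of $N/\nu$ converges to $\Phi$, uniformly in its argument and in $t$. Now (1) gives (2). ∎

**Proof of Theorem 5.2.** In the first stage $M$ is nondecreasing and at most $K$. Thus $g=\Theta(\mu)$, and $\theta_{T_1}\le3/\beta$ bounds $T_1$. At time $T_1$, we have $H^{(1)}=o(\beta^2)$, $\nu\le\bar\nu=o(1/L)$ and $m_1=\Omega(1/L)$. Apply (1) and (2). ∎

## E. Learning Dynamics in the Second Stage

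Every coordinate appearing in $M=M^{(2)}$ is now nondecreasing. Since $\sum_kg_k<\infty$, (10) forces $M_t\to\infty$. We first identify the feature responsible for this growth.

**Lemma E.1.** *For all $t\ge T_1$, we have $r(t)\le2\beta\sqrt L$ if $\Delta<0$, and $b(t)\le4\beta\sqrt L$ if $\Delta>0$.*

*Proof.* Eliminating $\theta$ from (11) gives
$$\frac\kappa{a(T_1)}+\frac\kappa{b(t)}-\frac1{r(t)}=\Delta+O\Big(\frac1{\beta L}\Big).$$
Recall that $|\Delta|\ge1/(\beta\sqrt L)$. The case $\Delta<0$ follows at once.

If $\Delta>0$, then $b(t)$ or $a(T_1)$ is at most $4\beta\sqrt L$. In the latter case, $\kappa r(T_1)^3=m_1-o(\beta^2)=\Omega(1/L)$. Lemma A.1(b) gives $\kappa(\theta_t-\theta_{T_1})=O(L^{1/3})$, and $\Delta>0$ implies $\kappa\ge1/2-o(1)$. By (11), $b(t)=(1+o(1))\beta$. ∎

For the next two lemmas assume $\Delta<0$. Then
$$M^{(2)}_t=b(t)^3+o(\beta^2),\qquad M^{(1)}_t=a(t)^3+o(\beta^2).\tag{14}$$
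Let $\omega=L^{-1/10}$, and let $T'$ be the first time $t\ge T_1$ with $b(t)\ge\omega$. For $T_1\le k<T'$, we have $M_k=o(1)$ and $g_k=\Theta(\mu)$. Hence $T'-T_1\le K_1/(\mu\beta)$ for a deterministic constant $K_1$. Since $g_kb(k)^3=b(k)(b(k+1)-b(k))$,
$$\sum_{T_1\le k<T'}g_k|M_k|\le\omega\,b(T')+o(\beta)=o(1).\tag{15}$$
Define
$$S_t=\sum_{T_1\le k<\min\{t,T'\}}g_k\big(|M_k|+|H_k|\big).$$

The noise terms may be much larger than $n^{-1/2}$, and they depend on the signs $s_i$ through training. The next lemma controls this dependence.

**Lemma E.2.** *Uniformly over $T_1\le k<T'$,*
$$\frac1n\sum_is_i\psi(N_i(k))=\frac{\gamma+o(1)}{2\sqrt n}+o(\beta)S_k.$$

*Proof.* Start an auxiliary sequence at $\hat x(T_1)=x(T_1)$. Update it by (8) for $\lfloor K_1/(\mu\beta)\rfloor$ steps, with weights $\hat\ell_i=\psi(\hat N_i)$, where $\hat N_i$ is the noise term computed from $\hat x$.

Condition on the initialization, the first sample and all the vectors $\tilde{\boldsymbol\xi}_j$, assuming the parts of $\mathcal E$ that they determine. The auxiliary sequence is then fixed, while the second-task signs $s_i$ remain independent and uniform.

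While $|\hat x_{cj}|\le2x_*$, each increment is at most $4\mu\Gamma x_*^2$. These bounds total $o(x_*)$, so $|\hat x_{cj}|\le2x_*$ throughout. It follows that $|\hat N_i|\le\bar\nu$ and $\sum_k\max_i|\hat N_i(k+1)-\hat N_i(k)|=o(\bar\nu)$.

For fixed numbers $f_i$, we have $\mathbb E|n^{-1}\sum_is_if_i|\le\max_i|f_i|/\sqrt n$. Apply this to $\hat\ell_i(T_1)-1/2$ and to each increment of $\hat\ell_i$. The triangle inequality gives
$$\mathbb E\,\max_k\Big|\frac1n\sum_is_i\big(\hat\ell_i(k)-\tfrac12\big)\Big|=O(\bar\nu/\sqrt n).$$
By Markov's inequality, this maximum is $o(n^{-1/2})$.

It remains to compare the two sequences. Let $D_k=\max_{c,j}|x_{cj}(k)-\hat x_{cj}(k)|/x_*$. Then $|N_i-\hat N_i|\le\frac32\bar\nu D_k\le D_k$, and so $|\ell_i-\hat\ell_i|\le|M_k|+|H_k|+D_k$. Subtracting the recursions gives
$$D_{k+1}\le D_k+4\mu\Gamma x_*\big(2D_k+|M_k|+|H_k|\big).$$
Here $D_{T_1}=0$, $\Gamma x_*=o(\beta)$, $\mu=\Theta(g_k)$, and there are at most $K_1/(\mu\beta)$ steps. Iterating yields $D_k=o(\beta)S_k$, which proves the lemma. ∎

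**Lemma E.3.** *Uniformly over $t\ge T_2$, we have $a(t)^3=(1+o(1))\,\mathcal A(\gamma+o(1))$.*

*Proof.* Fix $t\ge T_2$, and write $z_k=1/a(k)$. By (14), $b(t)=\Omega(L^{-1/3})$. So (11) and (14) give
$$\theta_t-\theta_{T_1}=(1+o(1))/\beta,\qquad z_{T_1}=(1+o(1))m_1^{-1/3}.\tag{16}$$
The variable $\gamma$ is bounded in probability, so $\gamma\cdot o(1)=o(1)$. Call a second-stage step $k$ *regular* if $k<T'$ and $\rho a(k)^3\le\omega$, and *exceptional* otherwise.

*Step 1: exceptional steps have total weight $\sum g_k=O(\omega^{-2})$.* By Lemma A.1(b), the steps $k\ge T'$ have weight $O(1/\omega)$.

By (10), $h\le-\Omega(\omega)g$ whenever $\rho a^3\ge\omega/2$. Also, $a$ never grows by a factor above $1+O(1/L)$ in one step. So the steps with $\rho a^3>\omega$ form an initial segment of the second stage. If this segment is nonempty, then $\rho\ge\omega/(2K)$. Along it, $z$ increases by $\Omega(\rho\omega g_k)$ per step and ends below $2(\rho/\omega)^{1/3}$. Its weight is therefore $O(\rho^{-2/3}\omega^{-4/3})=O(\omega^{-2})$.

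On every step, $|z_{k+1}-z_k|\le2\rho g_k$ and $\rho z_k^{-3}\le2K$.

*Step 2: regular steps.* Here $M$, $H$ and $N_i$ are $o(1)$. Thus $g=(1+o(1))\mu/2$, $\psi'(\chi_i)=-1/4+o(1)$ in (12), and $\rho ha=o(1)$. Also $\psi(M+N_i)=\psi(N_i)+O(|M|)$. For a regular step $k<t$, equation (12) and Lemmas A.1(a) and E.2 give
$$z_{k+1}-z_k=\rho g_k\Big[(1+o(1))\frac\rho{2z_k^3}-\frac{\gamma+o(1)}{\sqrt n}+O(|M_k|)+o(\beta^2)+o(\beta)S_t\Big].\tag{17}$$

*Step 3: removing $S_t$.* By Step 1 and (15), the sum of $g_k\rho z_k^{-3}$ over regular steps $k<t$ is $S_t+O(\omega^{-2})$. Sum (17) and add the exceptional steps. This gives
$$\frac{z_t}\rho\ge\frac{z_t-z_{T_1}}\rho\ge\frac{S_t}3-O\Big(\omega^{-2}+\frac{1+|\gamma|}{\beta\sqrt n}\Big).$$
Hence $o(\beta)S_t=o(n^{-1/2})+o(\beta)(z_t/\rho+\omega^{-2})$. Substitute this into (17), and use (15) and Step 1. For *all* $T_1\le k<t$ we obtain
$$z_{k+1}-z_k=\rho g_k\Big[(1+o(1))\frac\rho{2z_k^3}-\frac{\gamma+o(1)}{\sqrt n}\Big]+e_k,\qquad\sum_k|e_k|=o(z_t)+O(\rho\omega^{-2}).$$

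*Step 4: comparison with (3).* Interpolate $z_k$ linearly on $[0,1]$, giving step $k$ the length $g_k/(\theta_t-\theta_{T_1})$. On regular steps $z_{k+1}/z_k=1+o(1)$. On an exceptional step, replacing $z_k$ by the interpolated value adds an error $O(\rho g_k)$. Put $p=\rho^2/(2\beta)$ and $q(x)=\rho x/(\beta\sqrt n)$. By (16),
$$z'=(1+o(1))\,pz^{-3}-q(\gamma+o(1))+e,\qquad R:=\int_0^1|e|=o(z_t)+O(\rho L^{1/5}).$$
By Lemma A.2(a,b), there is $\varepsilon=o(1)$, independent of $t$, such that
$$(1-\varepsilon)Z\big(m_1^{-1/3},p,q(\gamma+\varepsilon)\big)-R\le z_t\le(1+\varepsilon)Z\big(m_1^{-1/3},p,q(\gamma-\varepsilon)\big)+R.$$
Since $|\gamma\pm\varepsilon|/\sqrt n\le2/L$, Lemma A.2(c) bounds both values of $Z$ below by $\rho\min\{\beta^{-1/4},(L/8)^{1/3}\}=\Omega(\rho L^{1/3})$. So $R$ is absorbed into a factor $1+o(1)$. Continuity of $Z$ in $q$ completes the proof. ∎

We also record a consequence of Lemma A.2(c):
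$$\mathcal A(x)\le\min\{m_1,\beta^{3/4}\rho^{-3/2}\}+\frac{4x_+}{\rho\sqrt n}.\tag{18}$$

**Proof of Theorem 5.3.** Equation (4) is part of Lemma C.1. For $T_1\le k<T_2$ we have $g_k=\Theta(\mu)$, so $T_2-T_1=O(1/(\mu\beta))$.

The coordinates in $M$ satisfy $|\delta y|=O(1)$, so their cubes increase by $O(\delta y^4)$ per step. Therefore
$$0\le M_{t+1}-M_t=O\big(g_t(1+M_t)^{4/3}\big)=O(\mu e^{-M_t/2}).\tag{19}$$
Thus $e^{M_t/2}$ increases by $O(\mu)$ per step, which gives the logarithmic bound.

Suppose $\Delta>0$. Lemma E.1 gives $H^{(1)}_t=o(\beta^2)$ and $M_t^{(1)}\ge M_t^{(2)}-o(\beta^2)=\Omega(1/L)$. Also $|H^{(2)}_t|\le2K+o(1)$. Part 1 follows from (2).

Suppose $\Delta<0$. Equation (5) follows from (14) and Lemma E.3. By considering $\rho\le\beta^{1/2}$ and $\rho>\beta^{1/2}$ separately in (18), we get
$$|H_t^{(2)}|=O\big(\beta^{1/2}+(1+|\gamma|)n^{-1/2}\big)=o(1/L).$$
Since $M_t^{(2)}=\Omega(1/L)$, the claims about the second task follow from (1) and Lemma 5.1. ∎

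**Proof of Corollary 5.4.** By (4), the first hypothesis gives $\Delta>0$ with high probability, and the second gives $\Delta<0$. In the first case apply Theorem 5.3(1).

In the second case, (5), (6) and (18) give $|M_t^{(1)}|=o(H_t^{(1)})$. Since $\sup_{x>0}|\Phi((1+\varepsilon)x)-\Phi((1-\varepsilon)x)|\to0$ as $\varepsilon\to0$, (2) yields accuracy $1/2+o(1)$. Finally, (6) holds eventually because $M_t^{(2)}\to\infty$. ∎

**Proof of Theorem 5.5.** On $\Delta>0$ the first task is retained. On $\Delta<0$, (19) gives $M_T^{(2)}=m+o(1)$, so $H_T^{(1)}=(1+o(1))\rho m$. For $m'>0$ define
$$\gamma_*(m')=\tfrac12m'\rho^2\sqrt n\;J^{-1}\big(2\rho^{10/3}m'^{4/3}/\beta\big).$$
The second factor in (7) is $\Phi(\gamma_*(m))$. The variable $\gamma$ is independent of $\Delta$ and asymptotically standard normal. It suffices to work along subsequences on which $\rho$, $\rho/\rho_\dagger$, $\rho/\rho_*$ and $\gamma_*(m)$ converge in the extended reals.

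*Case 1: $\rho\ll\rho_\dagger$.* We have $\rho_\dagger^{5/6}\le\beta^{1/4}$ and $\rho_\dagger^{4/3}\le\beta\sqrt n$. Hence each term of the upper bound in Lemma A.2(c) is $o(\rho_\dagger^{-1/3})$. So $\mathcal A(\gamma+o(1))\gg\rho_\dagger\gg\rho+\nu+\beta^2$, and the task is retained. This agrees with (7), since $\gamma_*(m)=-\Theta(\beta\sqrt n\,\rho^{-4/3})\to-\infty$.

*Case 2: $\rho=\Omega(1)$.* By (18), $M_T^{(1)}=o(1)$, so CF occurs. This agrees with $\gamma_*(m)\to\infty$.

*Case 3: $\rho\to0$ and $\rho=\Omega(\rho_\dagger)$.* Now $\nu+\beta^2=o(\rho)$. Take $p$ and $q(\cdot)$ as in Lemma E.3. Let $\bar z=(\rho m')^{-1/3}$ and $\chi=q(x)\bar z^3/p=2x/(m'\rho^2\sqrt n)$.

The solution of (3) started at $0$ with $q=q(x)$ reaches $\bar z$ if and only if $\chi<1$. It then does so at time
$$\int_0^{\bar z}\frac{dz}{pz^{-3}-q(x)}=\frac{\bar z^4}{4p}J(\chi).$$
Consequently,
$$Z(0,p,q(x))>(\rho m')^{-1/3}\iff x<\gamma_*(m').$$
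Changing the initial value from $0$ to $m_1^{-1/3}$ changes $Z$ by $O(1)=o(\rho^{-1/3})$. Fix $\varepsilon\in(0,1)$. By (2) and (5), outside an event of probability $o(1)$:

- CF occurs if $\gamma<\gamma_*((1-\varepsilon)m)-\varepsilon$;
- the task is retained if $\gamma>\gamma_*((1+\varepsilon)m)+\varepsilon$.

Let $d\to\infty$ and then $\varepsilon\to0$. If $\lim\rho/\rho_*\ne1$, the ratios $\gamma_*((1\pm\varepsilon)m)/\gamma_*(m)$ tend to $1$, by the continuity and endpoint asymptotics of $J^{-1}$. If $\rho/\rho_*\to1$, then $\rho^2\sqrt n$ is bounded by hypothesis, and all three values of $\gamma_*$ tend to $0$. In both cases the two cutoffs tend to $\lim\gamma_*(m)$.

Independence of $\gamma$ and $\Delta$, together with (4), now gives (7) and the statement on retention. ∎

**Proof of Corollary 5.6.** The first factor in (7) tends to $1$. If $\rho\ge(1+\varepsilon)\rho_*$, then $\gamma_*(m)=\Theta(\rho^2\sqrt n)$. If $\rho\le(1-\varepsilon)\rho_*$, then $\gamma_*(m)=-\Theta(\beta\sqrt n\,\rho^{-4/3})$. Between these ranges, $|\gamma_*(m)|=O(\beta^{3/5}\sqrt n)$. Each row of the table follows by substitution. ∎

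**Proof of Proposition 5.7.** Here $\mu=300$, so the first-stage part of Lemma D.1 still applies. It shows that $T_1$ is finite, and that the following hold at time $T_1$ with $X=|a|$:

- $X\ge0.9$;
- every other feature coordinate is at most $3\beta\sqrt L\,X$ in absolute value;
- $|x_{cj}|\le3x_*X$ for all $c,j$.

Whenever these bounds hold, the second-task training margins are $s_ia^3/2+o(X^3)$. They have absolute value at least $1/3$ and sign $s_i\operatorname{sign}(a)$. So the training error is $1/2+o(1)$, and
$$|h|\ge\frac\mu2\big(\psi(-1/3)-\psi(1/3)-o(1)\big)\ge24.$$
The next value of $X$ is thus at least $12X^2-X\ge X(1+X)$. By Lemma B.1, the bounds on the other feature coordinates and on the noise coordinates grow by a factor of at most $1+o(X)$. All three bounds therefore persist, and induction completes the proof. ∎
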